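# Adaptively-Weighted Estimators of the Maximum Mean Discrepancy for Discontinuous Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

When a simulator is expensive, inference with the maximum mean discrepancy (MMD) is limited by the number $m$ of runs that can be afforded. Bharti et al. (2023) showed that weighting the runs beats the Monte Carlo rate, provided the simulator is globally smooth. This excludes simulators that branch, take maxima or apply thresholds. We construct a positively weighted estimator that removes the restriction. Suppose the simulator has $s$ inputs, $d$ outputs and $l$ derivatives on each of finitely many unknown regions, which may meet at non-degenerate corners and junctions. Then the error is $\mathcal O(m^{-l/s})$ for the squared-exponential kernel and $\mathcal O(m^{-\min(l/s,\,\nu/d+1/2)})$ for a Matérn kernel of order $\nu>1$. The second rate improves on the earlier one even for smooth simulators. For piecewise analytic simulators, with no non-degeneracy condition, the error for the squared-exponential kernel is $\mathcal O(\exp(-cm^{1/s}))$. Lower bounds show that the discontinuities do not worsen the optimal exponents, whereas inputs chosen in advance cannot beat $m^{-1}$.

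## 1. Introduction

Scientific models are often available only as programs that turn random inputs into synthetic data. Since the likelihood of such a program cannot be evaluated, its parameters are fitted by comparing its output with observations. The maximum mean discrepancy (MMD) of Gretton et al. (2012) is a standard tool for this comparison, both in approximate Bayesian computation (Park et al., 2016) and in minimum distance estimation (Briol et al., 2019). The cost of these methods depends on how many runs are needed to estimate it.

With $m$ independent runs, the error has order $m^{-1/2}$. Niu et al. (2023) obtained nearly $m^{-1}$ by quasi-Monte Carlo. The optimally-weighted (OW) estimator of Bharti et al. (2023) goes further, with a rate that keeps improving with the smoothness of the simulator and the kernel. Both results need smoothness on the whole input space, which one conditional statement can destroy. Bharti et al. note that their theory does not cover the M/G/1 queue, one of their own benchmarks.

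We show that piecewise smoothness is enough. Our estimator is again a weighted sample of simulator outputs, but its inputs are chosen sequentially. It is not told where the simulator branches or which branch a run took, and jumps may be arbitrarily small. It nevertheless attains the rate that is optimal for globally smooth simulators, with no logarithmic loss. Our main theorem holds under weaker assumptions than that of Bharti et al., and its exponent is never smaller.

Section 2 states the earlier result and Section 3 constructs the estimator. Section 4 gives upper and lower bounds, Section 5 applies them to examples, and Section 6 lists open questions. The proofs are in the supplementary materials.

## 2. Background

We write $|\cdot|$ for the Euclidean norm and $B(u,r)$ for an open ball. A subset of $\mathbb R^s$ is *negligible* if its $(s-1)$-dimensional Hausdorff measure is zero. The positive constants $C$ and $c$ may change from line to line.

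**Likelihood-free inference.** A simulator consists of a known base measure $\mathbb U$ on $\mathcal U\subseteq\mathbb R^s$ and a generator $G_\theta:\mathcal U\to\mathbb R^d$. The model $\mathbb P_\theta$ is the law of $G_\theta(u)$ for $u\sim\mathbb U$. We fix $\theta$ and write $G=G_\theta$. A *run* is one evaluation of $G$.

**Maximum mean discrepancy.** Let $k$ be a bounded kernel with reproducing kernel Hilbert space $\mathcal H_k$. For finite signed measures,

$$\mathrm{MMD}_k(\mathbb P,\mathbb Q)=\sup_{\|f\|_{\mathcal H_k}\le1}\Big|\int f\,d\mathbb P-\int f\,d\mathbb Q\Big|.$$

We consider the squared-exponential (SE) kernel and Matérn kernels of order $\nu_k$. In the Matérn case, $\mathcal H_k$ is norm-equivalent to the Sobolev space $H^\tau(\mathbb R^d)$ with $\tau=\nu_k+d/2$ (Wendland, 2005, Corollary 10.13).

**Sample complexity of MMD estimators.** A weighted estimator replaces $\mathbb P_\theta$ by $\mathbb P_\theta^{m,w}=\sum_{i=1}^m w_i\delta_{G(u_i)}$. Its worst error over data distributions $\mathbb Q$ is

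$$e_m:=\sup_{\mathbb Q}\big|\mathrm{MMD}_k(\mathbb P_\theta,\mathbb Q)-\mathrm{MMD}_k(\mathbb P_\theta^{m,w},\mathbb Q)\big|=\mathrm{MMD}_k(\mathbb P_\theta,\mathbb P_\theta^{m,w}).\tag{1}$$

The equality follows from the triangle inequality and the choice $\mathbb Q=\mathbb P_\theta$. The OW estimator uses the Bayesian quadrature weights of an auxiliary Matérn kernel of order $\nu_c$ on $\mathcal U$. It was analysed under the following conditions.

**Assumption A1′.** $\mathcal U$ is bounded, open and convex. The density of $\mathbb U$ is bounded above and away from zero, and $\mathbb P_\theta$ has a bounded density. The inputs have fill distance $\mathcal O(m^{-1/s})$.

**Assumption A2′.** $G$ has bounded derivatives up to an integer order $l>s/2$.

**Assumption A3′.** $k$ is Matérn with $\lfloor\tau\rfloor>s/2$, or SE (read $\tau=\infty$), and $\nu_c\le\min(\lfloor\tau\rfloor,l)-s/2$.

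**Theorem 1** (Bharti et al., 2023, Theorem 4). *Under A1′–A3′, the OW estimator satisfies $e_m=\mathcal O(m^{-\nu_c/s-1/2})$.*

We have stated A3′ as it is used in their proof. Their main text omits the term $-s/2$, which Theorem 4(a) below shows is needed for a bound uniform in $G$. The best exponent in Theorem 1 is therefore

$$\min(l,\lfloor\tau\rfloor)/s.\tag{2}$$

Other work on quadrature attains optimal Sobolev rates on unbounded domains (Dũng and Nguyen, 2024; Bandoni et al., 2026), and the optimal randomised rate $m^{-l/s-1/2}$ (Bakhvalov, 1959; Chopin and Gerber, 2022). These results also assume global smoothness.

## 3. Adaptively-Weighted Estimators

We begin with the class of generators.

**Definition 1.** $G$ has *$J$ branches* if there are disjoint open cells $\Omega_1,\dots,\Omega_J\subseteq\mathcal U$ (possibly empty), maps $G_1,\dots,G_J$ and real switching functions $b_1,\dots,b_J$ such that:

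1. every point of $\mathcal U\setminus\bigcup_i\Omega_i$ is a zero of some $b_j$;
2. for every $u\in\mathcal U$, there is an $i$ with $u\in\overline{\Omega_i}$ and $G(u)=G_i(u)$.

Thus $G=G_i$ on $\Omega_i$, and ties are resolved in favour of an adjacent cell. The estimator knows an upper bound $J$, but none of the $\Omega_i$, $G_i$ or $b_j$.

**Building a surrogate.** The construction works on a closed cube $R$, using runs in a concentric cube $R^*\supseteq R$ of side $H$. Its parameters, which are specified in Appendices A.4 and A.5, are:

- integers $K,N\ge1$ and a Lipschitz bound $L\ge1$;
- tolerances $\epsilon\le\epsilon_1\le\epsilon_2$;
- classes $\mathcal P_0\subseteq\mathcal P$ of real polynomials.

Let $X$ be the regular grid of spacing $H/(KN)$ in $R^*$. A *search segment* is a segment contained in $\mathcal U$ that lies on an axis-parallel line of $X$ and whose varying coordinate starts and ends on the coarser grid of spacing $H/K$.

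*Step 1 (branches).* Run the simulator on $X\cap\mathcal U$. Choose a smallest non-empty set $\mathcal L_1\subseteq\mathcal P^d$ such that $\min_{p\in\mathcal L_1}|G(x)-p(x)|\le\epsilon$ at all these points. If $\mathcal L_1=\{p\}$, return $E=\operatorname{int}R\cap\mathcal U$ and $\hat G=p$.

*Step 2 (jumps).* On each search segment, place equally spaced marks, including the endpoints, with the largest spacing not exceeding $\epsilon$. For each ordered pair $p,p'\in\mathcal L_1$, keep only the marks where $|p-p'|>2\epsilon_1$. Call a kept mark *positive* if $|G-p|\le\epsilon_1$ there. If the first kept mark is positive and the last is not, bisect the list of kept marks to find consecutive ones $x,y$ with $x$ positive and $y$ not. Record $x$ as a *jump point* if $|x-y|\le\epsilon$ and $|G(x)-G(y)|>L\epsilon$.

*Step 3 (walls).* Choose a smallest set $\mathcal L_2\subseteq\mathcal P_0$ such that every jump point $x$ satisfies $|q(x)|\le2L\epsilon$ for some $q\in\mathcal L_2$.

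*Step 4 (labels).* From $\operatorname{int}R\cap\mathcal U$, remove the walls $\{|q|\le\epsilon_2\}$ for $q\in\mathcal L_2$. Also remove the level sets $\{|p-p'|=\epsilon_2\}$ for those $p,p'\in\mathcal L_1$ with $|p-p'|^2$ non-constant. Call the remaining open set $E$. In each connected component of $E$, make one run, and let $\hat G$ on that component be a member of $\mathcal L_1$ that best predicts this run.

These steps do not recover the cells, whose boundaries may be invisible where the jump is small. They ensure only that any boundary left inside $E$ separates branches that nearly agree there.

**Choosing the weights.** We use the theorem of Richter (1957): given a finite measure on a set and $n$ integrable functions, some rule with at most $n$ nodes in the set and positive weights integrates all of them exactly. We split $E$ into pieces and apply this to $\mathbb U$ on each piece.

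- For the SE kernel, a piece is the union of the components labelled with a given $p$, and the rule is exact for polynomials in $u$ of a prescribed degree.
- For a Matérn kernel, a piece is the preimage under $\hat G$ of a small cube in $\mathbb R^d$, and the rule is exact for polynomials in $\hat G(u)$ of degree less than $\tau$.

Running the simulator at the nodes gives the *adaptively-weighted (AW) estimator* $\mathbb P_\theta^{m,w}$. The runs in Steps 1–4 count towards $m$ and receive weight zero.

**Related methods.** The closest result is due to Plaskota and Wasilkowski (2005). In one dimension, they showed that adaptive quadrature attains the smooth rate despite unknown singular points, and that non-adaptive quadrature cannot beat $m^{-1}$. Bisecting along lines and fitting polynomials to the results is a known way to learn a single smooth boundary (Castro and Nowak, 2008).

Numerical methods for locating or fitting multivariate singularities include those of Gorodetsky and Marzouk (2014), Amir and Levin (2016) and Betti et al. (2026). Preintegration removes jumps when the switching function is known (Griewank et al., 2017). We know of no published optimal-order guarantee from point values that allows unknown junctions and vanishing jumps. Positive kernel quadrature by moment matching was studied by Hayakawa et al. (2022).

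## 4. Theoretical Guarantees

**Sample complexity.** Fix $M\ge1$.

**Assumption A1.** $\mathcal U$ is a product of open intervals, bounded or not. If $J=1$, it may be any open convex set. The measure $\mathbb U$ has a density of at most $Me^{-|u|/M}$.

Unlike A1′, this admits Gaussian and exponential inputs and needs no lower bound on the density.

**Assumption A2.** $G$ has $J$ branches, and $G_i,b_j\in W^{l,\infty}_{\rm loc}(\mathbb R^s)$ for an integer $l\ge1$, with $l\ge2$ if $J\ge2$. The derivatives of $G_i$ of orders $0,\dots,l$ are bounded by $M(1+|u|)^M$. Those of $b_j$ of orders $1,\dots,l$ are bounded by $M$, and $|\nabla b_j|\ge1/M$ on $\mathcal U\cap\{b_j=0\}$. There is a negligible set $T$ such that the following hold for all $0<r\le1$.

- **(a)** If $u\in\overline{\Omega_i}$, then $B(v,r/M)\subseteq\Omega_i$ for some $v\in B(u,r)$.
- **(b)** If $i\ne j$ and $u\in(\mathcal U\setminus T)\cap\overline{\Omega_i}\cap\overline{\Omega_j}$, there are $v\in B(u,r)$ and $b\in\{\pm b_1,\dots,\pm b_J\}$ with $b(u)=b(v)=0$, such that $B=B(v,r/M)$ satisfies
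$$B\subseteq\mathcal U,\qquad B\cap\{b>0\}\subseteq\Omega_i,\qquad B\cap\{b<0\}\subseteq\Omega_j.$$

Conditions (a) and (b) say that the cells and their common faces are not too thin. They hold for every finite arrangement of hyperplanes, and for transversal switching functions on a bounded box (Appendix A.7). Under A1′ and A2′, assumption A2 holds with $J=1$, $\Omega_1=\mathcal U$ and $b_1\equiv1$, because $G$ extends to $W^{l,\infty}(\mathbb R^s)$ (Stein, 1970, Chapter VI). The condition $l>s/2$ is no longer needed.

**Assumption A3.** One of the following holds: $k$ is SE; $k$ is Matérn with $\nu_k>1$; or $k$ is Matérn with $\tau\ge1$ and $\mathbb P_\theta$ has a density of at most $M$.

A1′ and A3′ imply A3. The first two cases also allow discrete outputs and $d>s$.

**Theorem 2.** *Under A1–A3, the AW estimator is deterministic, makes at most $m$ runs, has non-negative weights and satisfies*

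$$e_m\le Cm^{-\alpha},\qquad\alpha=\begin{cases}l/s,&k\text{ SE},\\ \min(l/s,\ \tau/d),&k\text{ Matérn}.\end{cases}$$

*The tuning constants and $C$ depend only on $s,d,l,J,M$ and $k$.*

The exponent does not depend on $J$. It is also at least (2), since a Lipschitz generator can produce a density only if $d\le s$. It is strictly larger when $d<s$ and $l>\lfloor\tau\rfloor$. For example, with $s=5$, $d=1$, $\nu_k=5/2$ and $l\ge15$, the rate improves from $m^{-3/5}$ to $m^{-3}$.

Using $\hat G$ as a control variate, in the classical way, extends the randomised rate to the same class.

**Corollary 1.** *Assume A1 and A2, and let $k$ be SE or Matérn with $\nu_k>1$. There is a random signed measure $\tilde{\mathbb P}$, built from at most $m$ runs, with $(\mathbb E\,\mathrm{MMD}_k^2(\mathbb P_\theta,\tilde{\mathbb P}))^{1/2}\le Cm^{-l/s-1/2}$.*

**Analytic branches.** For analytic simulators, the geometric conditions can be dropped.

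**Assumption A4.** $\mathcal U=(0,1)^s$ and $\mathbb U$ has a bounded density. $G$ has $J$ branches, all $G_i$ and $b_j$ are real-analytic near $[0,1]^s$, and no $b_j$ vanishes identically on $\mathcal U$.

The cells may now have cusps, and their boundaries may be tangent or singular.

**Theorem 3.** *Assume A3 and A4. Fix a sufficiently large tuning constant $M$, and then a sufficiently large $K$, as in Appendix A.5. For all large $m$, the AW estimator makes at most $m$ runs and satisfies*

$$e_m\le C\exp(-cm^{1/s})\quad(k\text{ SE}),\qquad e_m\le Cm^{-\tau/d}\quad(k\text{ Matérn}).$$

*The constants and thresholds may depend on $G$.*

Dependence on the geometry is unavoidable, because any $m$ runs miss some slab of width $1/(m+1)$.

**Lower bounds.** The next result shows that the rates are sharp and that sequential choice of inputs is necessary. Its proof uses the classical arguments of Bakhvalov (1959); see also Novak (1988).

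**Theorem 4.** *Let $\mathbb U$ be uniform on $(0,1)^s$, let $k$ be SE or Matérn, and let $M$ be large enough.*

- ***(a)** Every deterministic estimator of $\mathrm{MMD}_k(\mathbb P_\theta,\mathbb Q)$ that makes $m$ sequential runs has error at least $cm^{-l/s}$ for some $\mathbb Q$ and some $G$ satisfying A2 with $J=1$. It has error at least $\exp(-Cm^{1/s})$ for some $\mathbb Q$ and some polynomial $G$ bounded by $M$ within complex distance $1$ of the cube. If $d\le s$, both models can be taken to have density at most $2$.*
- ***(b)** If $k$ is Matérn and $d\le s$, there is a linear $G$ for which every choice of inputs and weights has $e_m\ge cm^{-\tau/d}$.*
- ***(c)** Every estimator whose $m$ inputs are chosen, possibly at random, before any output is seen has expected error at least $c/m$ for some $\mathbb Q$ and some $G$ that satisfies A4 and, for every $l\ge2$, A2 with $J=2$.*

Hence, for the SE kernel, Theorem 2 is optimal among all deterministic estimators. For Matérn kernels with $d\le s$, it is optimal among deterministic weighted estimators. Part (c) applies to independent sampling, to quasi-Monte Carlo and to the OW estimator on any fixed design.

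**Computational cost.** Our bounds count simulator runs, which is appropriate when these dominate the cost. They assume exact evaluations of $G$ and exact auxiliary computations, namely the polynomial fits, the components of $E$ and the integrals against $\mathbb U$. We do not bound the cost of these computations, and the constants grow quickly with $s$ and $J$.

## 5. Examples

We report no numerical experiments. The first two examples are benchmarks of Bharti et al. that fall outside Theorem 1.

### 5.1 M/G/1 queue

Let the service times $S_i$ be affine in uniform inputs, and let the arrival times $A_i$ be linear in exponential inputs. The outputs are the increments of the departure times $D_i=\max(D_{i-1},A_i)+S_i$. Each $D_i$ is a maximum of finitely many affine functions. So $G$ is continuous and is affine on each cell of a hyperplane arrangement, and Theorem 2 applies for every $l\ge2$.

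### 5.2 Multivariate g-and-k distribution

The base measure is Gaussian, and the generator is smooth with derivatives of polynomial growth. Theorem 2 applies with $J=1$ for every $l$.

### 5.3 Threshold models

Let $G(u)=G_1(u)$ if $b(u)>0$ and $G(u)=G_2(u)$ otherwise. Suppose $G_1,G_2,b$ are analytic near the cube, and every zero of $b$ in $\mathcal U$ is a limit of points where $b<0$. Then Theorem 3 applies, whatever singularities the surface $\{b=0\}$ has.

## 6. Conclusion

Finitely many unknown discontinuities need not slow the estimation of the MMD, provided the inputs are chosen sequentially. Three questions remain. The first is whether Steps 1, 3 and 4 can be made practical in moderate dimension. The second is whether the tuning constants can be chosen from the runs without loss of rate. The third is whether the method extends to gradients in $\theta$, where moving boundaries contribute surface terms.

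---

# Supplementary Materials

Appendices A.1–A.3 prove three lemmas. Appendices A.4–A.6 prove the theorems, and Appendix A.7 gives sufficient conditions for A2.

## A. Proof of Theoretical Results

### A.1 Correctness of the surrogate

Let $\mathcal F$ consist of the maps $G_i-p$ with $p\in\mathcal P^d$, the maps $G_i-G_j$, and the members of $\mathcal P$. Fix a function $\omega$. A non-empty finite set $Y$ *controls* a set $S$ if, for all $f\in\mathcal F$ and $t\ge\epsilon$,

$$|f|\le t\text{ on at least a fraction }\tfrac1{J+1}\text{ of }Y\quad\Longrightarrow\quad|f|\le\omega(t)\text{ on }S.$$

For $i\ne j$, an *$(i,j)$-crossing* is an interior point $z$ of a search segment such that one side of $z$ on the segment lies in $\Omega_i$, the other lies in $\Omega_j$, and $G(z)\in\{G_i(z),G_j(z)\}$.

**Lemma 1.** *Suppose that the following hold.*

- ***(C1)** The $G_i$, the $b_j$ and the members of $\mathcal P$ are $L$-Lipschitz on $R^*$. Uniformly on $R^*$, each $G_i$ is within $\epsilon$ of a member of $\mathcal P^d$, and each $b_j$ with a zero in $R^*\cap\mathcal U$ is within $\epsilon$ of a member of $\mathcal P_0$.*
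- ***(C2)** If $\overline{\Omega_i}$ meets $R$, then some subset of $X\cap\Omega_i$ controls $R^*$.*
- ***(C3)** There is a negligible set $T$ such that, for $i\ne j$, every point of $(R\cap\mathcal U\cap\overline{\Omega_i}\cap\overline{\Omega_j})\setminus T$ is controlled by a set of $(i,j)$-crossings.*
- ***(C4)** $\epsilon_1\ge\max(\omega(\epsilon),L\epsilon)$ and $\epsilon_2\ge\omega(6\epsilon_1)+2\epsilon_1$.*

*Then $\mathcal L_1$ and $\mathcal L_2$ exist and have at most $J$ members each, and $|G-\hat G|\le J\epsilon_2$ on $E$. If the members of $\mathcal P$ have degree at most $D\ge1$, then Step 1 makes at most $(KN+1)^s$ runs, and Steps 2–4 make at most*

$$C(s,J,K)\big(N^{s-1}\log(2+H/\epsilon)+D^s\big).\tag{3}$$

*Proof.* **The lists are short.** The approximants of the $G_i$ are feasible in Step 1, so $\#\mathcal L_1\le J$. Let $x$ be a jump point with partner $y$. The segment $[x,y]$ cannot lie in one cell, since then $|G(x)-G(y)|\le L\epsilon$. Being connected, it therefore contains a zero of some $b_j$. The approximant $q$ of that $b_j$ has $|q(x)|\le L\epsilon+\epsilon\le2L\epsilon$. Hence $\#\mathcal L_2\le J$.

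**Every branch is found.** Suppose $\overline{\Omega_i}$ meets $R$. Some $p_i\in\mathcal L_1$ is within $\epsilon$ of $G_i$ on at least a fraction $1/J$ of the set in (C2). By (C4),

$$|G_i-p_i|\le\epsilon_1\quad\text{on }R^*.\tag{4}$$

This proves the error bound if $\#\mathcal L_1=1$. Assume from now on that $\#\mathcal L_1\ge2$.

**Every large jump at a crossing is found.** Let $\overline{\Omega_i}$ and $\overline{\Omega_j}$ meet $R$, and let $z$ be an $(i,j)$-crossing with $|G_i(z)-G_j(z)|>6\epsilon_1$. By symmetry, suppose $\Omega_i$ comes first on the segment. There are adjacent marks $x,y$ with $z\in[x,y]$, such that $G=G_i$ at all marks up to $x$ and $G=G_j$ at all marks from $y$ onwards.

Consider Step 2 for the pair $(p_i,p_j)$. At both $x$ and $y$,

$$|p_i-p_j|>6\epsilon_1-2L\epsilon-2\epsilon_1\ge2\epsilon_1,$$

so both marks are kept. By (4), the kept marks up to $x$ are positive. The kept marks from $y$ onwards are not, because there $|G-p_i|\ge|p_j-p_i|-\epsilon_1>\epsilon_1$. Bisection therefore returns $x,y$. Also $|G(x)-G(y)|>6\epsilon_1-L\epsilon>L\epsilon$, so $x$ is a jump point. Consequently $|q(z)|\le3L\epsilon\le3\epsilon_1$ for some $q\in\mathcal L_2$.

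**Only small jumps remain in $E$.** At every $(i,j)$-crossing, one of the at most $J+1$ functions $G_i-G_j$ and $q\in\mathcal L_2$ thus has modulus at most $6\epsilon_1$. Let $u\in(E\setminus T)\cap\overline{\Omega_i}\cap\overline{\Omega_j}$. By the pigeonhole principle and (C3), one of these functions has modulus at most $\omega(6\epsilon_1)\le\epsilon_2-2\epsilon_1$ at $u$. It is not a member of $\mathcal L_2$, since $u$ lies outside the walls. With (4), this gives

$$|p_i(u)-p_j(u)|\le\epsilon_2.\tag{5}$$

**One run per component suffices.** Let $W$ be a component of $E$. Define a graph on $\mathcal L_1$ by joining $p$ and $p'$ when $|p(u)-p'(u)|\le\epsilon_2$. Since the level sets were removed, this graph is the same for all $u\in W$.

By (5), for $u\in W\setminus T$, all $p_i$ with $u\in\overline{\Omega_i}$ lie in one component of the graph. This defines a map from $W\setminus T$ to the finite set of graph components, and its fibres are relatively closed. A negligible set has topological dimension at most $s-2$, so it does not disconnect a connected open subset of $\mathbb R^s$ (Hurewicz and Wallman, 1941, Chapters IV and VII). The map is therefore constant, with value $\mathcal C$, say.

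If $\overline{\Omega_i}$ meets $W$, then the non-empty open set $\Omega_i\cap W$ has a point outside $T$, so $p_i\in\mathcal C$. At the run made in $W$, one such $p_i$ is within $\epsilon_1$ of $G$, and hence so is the selected polynomial $p$. These two differ there by at most $2\epsilon_1\le\epsilon_2$, so $p\in\mathcal C$. Any two members of $\mathcal C$ are joined by at most $J-1$ edges. Thus, on $W$,

$$|G-p|\le\epsilon_1+(J-1)\epsilon_2\le J\epsilon_2.$$

**Cost.** There are at most $sK^2(KN+1)^{s-1}$ search segments. Each needs at most $J^2$ bisections of $\mathcal O(\log(2+H/\epsilon))$ runs.

For Step 4, let $P$ be the product of the non-constant polynomials among $q^2-\epsilon_2^2$, $|p-p'|^2-\epsilon_2^2$ and the affine functions defining the faces of $R$ and $\mathcal U$. Each component of $E$ is a component of $\{P\ne0\}$. This set has at most $6(2\deg P)^s$ components (Warren, 1968), which gives (3). ∎

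### A.2 Propagation of smallness from a grid

The next lemma supplies the controlling sets. Interpolation is a classical route to such estimates; see, for example, Vessella (1999).

**Lemma 2.** *For every integer $\sigma\ge0$ and $\beta\in(0,1]$ there is $A=A(\sigma,\beta)\ge2$ with the following property. Let $I\subset\mathbb R^\sigma$ be a closed cube of side $\rho$, carrying a regular grid with $n$ points per side, endpoints included. Let $Y$ contain at least a fraction $\beta$ of this grid. For every integer $1\le D\le n/A$ and every real $f\in W^{D,\infty}(I)$,*

$$\sup_I|f|\le A^D\Big(\max_Y|f|+\frac{\rho^D}{D!}\max_{e\le\sigma}\|\partial_e^Df\|_{\infty}\Big).$$

*Proof.* Write $t$ and $\eta$ for the two terms in parentheses. The case $\sigma=0$ is trivial.

For $\sigma=1$, take $A=4e/\beta$, so that $\#Y\ge D$. By taking every $\lfloor\#Y/D\rfloor$-th point of $Y$, select $x_1<\dots<x_D$ with $|x_a-x_{a'}|\ge|a-a'|\beta\rho/(2D)$. On $I$, the absolute values of the Lagrange basis polynomials sum to at most

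$$\Big(\frac{2D}\beta\Big)^{D-1}\sum_{a=1}^D\frac1{(a-1)!\,(D-a)!}=\frac{(4D/\beta)^{D-1}}{(D-1)!}\le A^D.$$

The interpolation remainder is at most $\eta$, which proves this case.

For $\sigma>1$, put $A_1=A(1,\beta/2)$ and $A_2=A(\sigma-1,\beta/2)$. At least a fraction $\beta/2$ of the grid lines in the last direction contain at least $\beta n/2$ points of $Y$. On those lines, $|f|\le A_1^D(t+\eta)$. Induction on each perpendicular slice gives $|f|\le A_2^D(A_1^D(t+\eta)+\eta)$ on $I$. So $A=2A_1A_2$ works. ∎

We apply the lemma to vector-valued maps one component at a time.

### A.3 Positive weights for Matérn kernels

**Lemma 3.** *Let $\mu$ be a measure of mass $\rho\le1$ on $E$. Let $F,\hat F:E\to\mathbb R^d$ satisfy $|\hat F|\le C_0$ and $|F-\hat F|\le\delta\le C_0$. Suppose either that $\nu_k>1$, in which case set $\Lambda=1$, or that $\tau\ge1$ and the image of $\mu$ under $F$ has density at most $\Lambda$. For every $n\ge1$ there is a positive rule $\mu_n$ with at most $Cn$ nodes in $E$, determined by $\mu,\hat F$ and $\delta$, such that*

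$$\Big|\int f\circ F\,d(\mu-\mu_n)\Big|\le C\sqrt{\Lambda\rho}\,(\delta+n^{-\tau/d})\|f\|_{H^\tau}\qquad\text{for all }f\in H^\tau(\mathbb R^d).$$

*Here $C$ depends only on $d,\tau$ and $C_0$.*

*Proof.* Let $\Delta$ be a cube of side $t$, and let $\pi_\Delta$ be the $L^2(\Delta)$ projection of $f$ onto polynomials of degree less than $\tau$. The Bramble–Hilbert lemma, in the fractional form of Dupont and Scott (1980), together with Sobolev embedding, Poincaré's inequality and scaling, gives

$$\sup_\Delta|f-\pi_\Delta|\le Ct^{\nu_k}|f|_{H^\tau(\Delta)},\qquad\sup_\Delta|\nabla\pi_\Delta|\le Ct^{-d/2}|f|_{H^1(\Delta)}.\tag{6}$$

We will cover the range of $\hat F$ by $\mathcal O(n)$ disjoint half-open cubes $\Delta$. On each set $E_\Delta=\hat F^{-1}(\Delta)$, we take a Richter rule exact for all $\pi\circ\hat F$ with $\deg\pi<\tau$. Its weights sum to $\mu(E_\Delta)$.

*Case $\nu_k>1$.* We use the subdivision of Birman and Solomyak (1967). Start from a fixed cube containing the range. Split a cube of side $t$ into $2^d$ equal cubes whenever $\mu(E_\Delta)t^{\nu_k}>\rho n^{-1-\nu_k/d}$. At level $j$, at most $\min(2^{jd},C2^{-j\nu_k}n^{1+\nu_k/d})$ cubes are split. These numbers sum to $\mathcal O(n)$. By (6) and Cauchy–Schwarz,

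$$\Big|\int f\circ\hat F\,d(\mu-\mu_n)\Big|\le C\rho n^{-1-\nu_k/d}\sum_\Delta|f|_{H^\tau(\Delta)}\le C\rho n^{-\tau/d}\|f\|_{H^\tau}.$$

Since $H^\tau$ embeds in $W^{1,\infty}$, replacing $\hat F$ by $F$ adds at most $C\rho\delta\|f\|_{H^\tau}$.

*Case of bounded density.* Use equal cubes of side $t=\max(\delta,n^{-1/d})$. Then $F(E_\Delta)$ lies in the tripled cube $3\Delta$. Hence $\mu(E_\Delta)\le C\Lambda t^d$ and $\sum_\Delta\mu(E_\Delta)^2\le C\Lambda\rho t^d$. On $E_\Delta$, (6) gives

$$|f\circ F-\pi_{3\Delta}\circ\hat F|\le Ct^{\nu_k}|f|_{H^\tau(3\Delta)}+C\delta t^{-d/2}|f|_{H^1(3\Delta)}.$$

The tripled cubes have bounded overlap. By Cauchy–Schwarz, the total error is at most $C\sqrt{\Lambda\rho}\,(t^\tau+\delta)\|f\|_{H^\tau}$. Finally, $t^\tau\le C\delta+n^{-\tau/d}$ because $\tau\ge1$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

If $J=1$, we may take $\Omega_1=\mathcal U$ and $b_1\equiv1$. The statements below about zeros and crossings are then vacuous.

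**Parameters.** Fix a tile $V=\zeta+[0,1]^s$ with $\zeta\in\mathbb Z^s$. Choose $M_V=C(1+|\zeta|)^M\ge1$ so that the branches of $F=G/M_V$ have all derivatives up to order $l$ bounded by $1$ on $V^+=\zeta+[-1,2]^s$. Divide $V$ into cubes $R$ of side $h\le h_0$, where $h_0$ is a small constant.

On each $R$ that meets $\mathcal U$, apply Steps 1–4 to $F$ with

$$H=5h,\qquad N=1,\qquad\epsilon=Lh^l,\qquad\epsilon_1=K\epsilon,\qquad\epsilon_2=K^2\epsilon.$$

Let $\mathcal P$ consist of the polynomials of degree less than $l$ whose value and derivatives at the centre of $R$ are bounded by $M$. Let $\mathcal P_0$ consist of those whose gradient there has norm at least $1/(2M)$. For large $L$ and small $h_0$, Taylor polynomials give (C1). The family $\mathcal F$ is bounded in $W^{l,\infty}(V^+)$.

**Extrapolation.** Let $f$ have bounded $W^{l,\infty}$ norm on a convex set $S$ of diameter at most $Ch$, and let $I\subseteq S$ be a cube of side at least $ch$. Then

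$$\sup_S|f|\le C\big(\sup_I|f|+h^l\big).\tag{7}$$

To see this, replace $f$ by a Taylor polynomial, rescale by $h$, and use the equivalence of norms on polynomials of degree less than $l$.

**Verification of (C2).** By A2(a) with $r=h$, the set $\Omega_i\cap R^*$ contains a ball of radius $h/M$. For large $K$, this ball contains a grid-aligned cube of side at least $ch$ with at least $cK$ grid points per side, where $c$ does not depend on $K$. Apply Lemma 2 with $D=l$ and $\beta=1/(J+1)$, and then (7). These grid points control $R^*$ with $\omega(t)=C_*t$, where $C_*$ does not depend on $K$ or $h$.

**Verification of (C3).** Let $v\in\mathcal U$ be a zero of a switching function $b$. Relabel the coordinates so that $|\partial_sb(v)|\ge1/(M\sqrt s)$, and write $x=(x',x_s)$. The second derivatives of $b$ are bounded, so the implicit function theorem gives a box of fixed size centred at $v$ in which $\partial_sb\ne0$ and $\{b=0\}$ is a graph $x_s=g(x')$. The derivatives of $g$ of orders $1,\dots,l$ are bounded by a constant. We take $h_0$ so small that the box contains $B(v,h_0)$.

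Given $u$ as in (C3), take $v$ and $b$ from A2(b) with $r=h$. Then $u$ lies on this graph. For large $K$, there are coarse grid values $y_0<v_s<y_1$, each at distance between $h/(4M)$ and $h/(2M)$ from $v_s$. There is also a grid-aligned cube $I'\ni v'$ of side between $ch$ and $2ch$. If $c$ is small, independently of $K$, then

$$I'\times[y_0,y_1]\subseteq B(v,h/M)\subseteq R^*\cap\mathcal U,\qquad y_0<g<y_1\ \text{ on }I'.$$

Only the cells $\Omega_i$ and $\Omega_j$ meet this ball. So $(x',g(x'))$ is an $(i,j)$-crossing for every grid point $x'\in I'$. Apply Lemma 2 on $I'$, and then (7) on $B(v',h)$, to $x'\mapsto f(x',g(x'))$. This shows that these crossings control $u$, again with $\omega(t)=C_*t$ and $C_*$ independent of $K$ and $h$.

Now fix $K$ large enough for the above and at least $\max(L,6C_*+2)$. Then (C4) holds.

**The surrogate on a tile.** If $R^*\cap\mathcal U$ contains no zero of a switching function, this convex set lies in one cell, and the procedure stops at Step 1. The zeros in $V^+\cap\mathcal U$ are covered by a bounded number of the Lipschitz graphs above. So only $\mathcal O(h^{1-s})$ cubes proceed beyond Step 1. By Lemma 1, the number of runs is at most

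$$Ch^{-s}+Ch^{1-s}\log(1/h)\le Ch^{-s}.$$

For small $h_0$, each $q\in\mathcal P_0$ has a first partial derivative bounded away from zero on $R$. Its wall therefore has volume at most $Ch^{s-1}\epsilon_2$ in $R$. The level sets removed in Step 4 are null. Let $E$ now denote the union of the retained sets over $V$, and let $\hat F$ denote the surrogate. We obtain

$$\sup_E|F-\hat F|\le Ch^l,\qquad\operatorname{vol}\big((V\cap\mathcal U)\setminus E\big)\le Ch^l.\tag{8}$$

**The weights on a tile.** On $V$, the density of $\mathbb U$ is at most $\rho_V=Ce^{-|\zeta|/M}$. Let $\|f\|_{\mathcal H_k}\le1$ and put $f_V=f(M_V\,\cdot)$, so that $f\circ G=f_V\circ F$. Since $f$ is bounded, discarding $V\setminus E$ costs at most $C\rho_Vh^l$.

For the SE kernel, the spectral measure is Gaussian. The Fourier representation of $f$ and Cauchy–Schwarz show that $f$ is entire, with

$$|f(x+\mathrm iy)|\le Ce^{C|y|^2}.\tag{9}$$

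Hence $\|f_V\|_{W^{l,\infty}}\le CM_V^l$. On the piece of $R$ labelled $p$, the function $f_V\circ F$ is within $CM_V^lh^l$ of $f_V\circ p$. The latter is within $CM_V^lh^l$ of a polynomial of degree less than $l$. Richter rules exact for these polynomials use $\mathcal O(h^{-s})$ nodes in total. Their weights are positive, so their error is at most $C\rho_VM_V^lh^l$.

For a Matérn kernel, apply Lemma 3 to $\mu=\mathbb U|_E$ and $f_V$, with $n=h^{-s}$ and $\delta=Ch^l$. Here $\|f_V\|_{H^\tau}\le CM_V^\tau$ and $\Lambda\le MM_V^d$.

In both cases there is a constant $m_0$ with the following property. For any budget $m_V\ge m_0$, a choice $h\asymp m_V^{-1/s}$ gives a positive rule $\mu_V$ that uses at most $m_V$ runs in all and satisfies

$$\sup_{\|f\|_{\mathcal H_k}\le1}\Big|\int_Vf\circ G\,d\mathbb U-\int f\circ G\,d\mu_V\Big|\le C\rho_V^{1/2}M_V^{C}m_V^{-\alpha}.\tag{10}$$

If $0<m_V<m_0$, take $\mu_V=0$. Its error is at most $C\rho_V$, so (10) still holds.

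**Assembling the tiles.** Following the approach of Dũng and Nguyen (2024), we give smaller budgets to distant tiles. Take $m_V=c_sm(1+|\zeta|)^{-s-1}$, with $c_s$ chosen so that the budgets sum to $m$. By (1) and (10),

$$e_m\le Cm^{-\alpha}\sum_{\zeta\in\mathbb Z^s}e^{-|\zeta|/(2M)}(1+|\zeta|)^C\le Cm^{-\alpha}.\qquad∎$$

*Proof of Corollary 1.* On a tile whose budget exceeds a large constant, spend half of it on (8), and put $\hat G=M_V\hat F$. With $n=\lfloor m_V/4\rfloor$, draw independent points $v_1,\dots,v_n$ from $\mathbb U(\cdot\mid E)$ and $v_1',\dots,v_n'$ from $\mathbb U(\cdot\mid V\setminus E)$. Define

$$\tilde{\mathbb P}_V=\hat G_\#(\mathbb U|_E)+\frac{\mathbb U(E)}n\sum_{a=1}^n\big(\delta_{G(v_a)}-\delta_{\hat G(v_a)}\big)+\frac{\mathbb U(V\setminus E)}n\sum_{a=1}^n\delta_{G(v'_a)},$$

where $\#$ denotes pushforward and terms for null sets are omitted.

The kernel mean embedding of $\tilde{\mathbb P}_V$ is unbiased for that of $G_\#(\mathbb U|_V)$. The map $x\mapsto k(x,\cdot)\in\mathcal H_k$ is bounded and Lipschitz. By independence and (8), the root mean square error is at most

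$$Cn^{-1/2}\rho_VM_Vh^l\le C\rho_VM_Vm_V^{-l/s-1/2}.$$

The last bound also holds for the remaining tiles with $\tilde{\mathbb P}_V=0$. Put $\tilde{\mathbb P}=\sum_V\tilde{\mathbb P}_V$ and sum the errors as before. ∎

### A.5 Proof of Theorem 3

**Parameters.** Take $R=R^*=[0,1]^s$, and let $O=\{z\in\mathbb C^s:\operatorname{dist}(z,R)<1/M\}$. Let $\mathcal P$ consist of the real polynomials of degree at most $N$ in each variable that are bounded by $M$ on $O$. Let $\mathcal P_0$ consist of those with $\sup_R|q|\ge1/M$. Put

$$\epsilon=e^{-N/M},\qquad\epsilon_1=\epsilon^{1/K},\qquad\epsilon_2=\epsilon^{1/K^2}.$$

We use Bernstein's classical estimate. If a function is holomorphic and bounded near $R$, its truncated Chebyshev series are uniformly bounded on a smaller complex neighbourhood and converge on $R$ at a rate $Ce^{-cN}$. The constants depend only on the bound and the neighbourhood.

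It follows that, for every sufficiently large $M$, the $G_i$ and $b_j$ are holomorphic and bounded by $M$ on $O$, and (C1) holds for large $N$. The constant $L$ comes from Cauchy's estimates. Every component of a member of $\mathcal F$ belongs to the class $\mathcal B$ of functions that are holomorphic and bounded by $2M$ on $O$ and real on $O\cap\mathbb R^s$.

**Local control.** Let $\phi$ be a real-analytic map from a neighbourhood of a point $x\in\mathbb R^\sigma$ into $O\cap\mathbb R^s$. By Cauchy's estimates, there is $\lambda$ such that $|\partial_e^D(f\circ\phi)|\le2M\,D!\,\lambda^D$ near $x$, for all $f\in\mathcal B$ and all $D$. Let $I$ be a cube near $x$ of side at most $1/(2A\lambda)$. If $|f\circ\phi|\le t<1$ on a fraction $\beta$ of a grid in $I$, Lemma 2 gives $\sup_I|f\circ\phi|\le A^Dt+2M\,2^{-D}$. Taking $D=\lceil\log(1/t)/\log(2A)\rceil$ yields

$$\sup_I|f\circ\phi|\le Ct^{\gamma_0},\qquad\gamma_0=\frac{\log2}{\log(2A)},\tag{11}$$

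provided the grid has at least $AD$ points per side.

For $t\ge\epsilon$ we have $D\le N$. Fix a small cube centred at $x$. For large $K$, the grid of spacing $1/(KN)$ has an aligned cube $I$ inside it that contains the concentric cube of half the side and has at least $AN$ points per side. Thus (11) holds on a fixed neighbourhood of $x$, with constants independent of $K$ and $N$. For $t\ge1$, it follows from boundedness.

**Continuation.** Let $\mathcal M$ be a connected real-analytic manifold, and let $\phi:\mathcal M\to O\cap\mathbb R^s$ be analytic. Let $W\subseteq\mathcal M$ be non-empty and open, and let $S\subseteq\mathcal M$ be compact. We claim that there are $C$ and $\gamma>0$ with

$$\sup_S|f\circ\phi|\le C\big(\sup_W|f\circ\phi|\big)^\gamma\qquad\text{for all }f\in\mathcal B.\tag{12}$$

Call a point *good* if a bound of this form holds on some neighbourhood of it. The good points form a non-empty open set. In a chart, apply (11) with $\beta=4^{-\sigma}$, arbitrarily fine grids, and $Y$ the grid points in the middle third of $I$. This shows that such a bound passes from any sufficiently small cube to its triple.

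If $x$ is a limit of good points, take a tiny cube around a good point close to $x$, and triple it until its interior contains $x$. All these cubes are small, so $x$ is good. By connectedness every point is good, and compactness of $S$ gives (12).

**Verification of (C2).** Apply (11) with $\phi$ the identity and $\beta=1/(J+1)$, on a small cube inside $\Omega_i$. Then apply (12) with $\mathcal M=O\cap\mathbb R^s$ and $S=R$.

**Verification of (C3).** We use three facts from Bierstone and Milman (1988).

1. A bounded semianalytic set has finitely many components, and these and their closures are semianalytic.
2. The zero set of a non-zero analytic function is locally an analytic hypersurface, except on a set of dimension at most $s-2$, which is negligible.
3. Every compact subanalytic set is the image of a compact real-analytic manifold under an analytic map. This is Hironaka's uniformisation theorem, their Theorem 0.1.

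Let $Z=\{u\in\mathcal U:\prod_jb_j(u)=0\}$, and let $T\subseteq Z$ be the exceptional set in fact 2. Each component of $\mathcal U\setminus Z$ lies in one cell. Since $Z$ is nowhere dense, $\overline{\Omega_i}$ is a union of closures of such components, and so it is semianalytic.

For $i\ne j$, fact 3 writes $\overline{\Omega_i}\cap\overline{\Omega_j}$ as a finite union of sets $\phi(\mathcal M)$, with $\mathcal M$ compact and connected. Note that $\phi(\mathcal M)\cap\mathcal U\subseteq Z$. We need only treat those $\mathcal M$ that have a point $\xi$ with $v=\phi(\xi)\in\mathcal U\setminus T$.

After relabelling coordinates, there is a box in $\mathcal U$ centred at $v$ in which $Z$ is an analytic graph $x_s=g(x')$. We may assume that $g$ takes values in the middle third of the vertical side. Each of the two sides of the graph is connected and avoids $Z$, so each lies in one cell. Since $v\in\overline{\Omega_i}\cap\overline{\Omega_j}$, these cells are $\Omega_i$ and $\Omega_j$.

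For large $K$, both outer thirds of the vertical side contain a multiple of $1/K$. So $(x',g(x'))$ is an $(i,j)$-crossing for each grid point $x'$ near $v'$. By (11), applied to the map $x'\mapsto(x',g(x'))$, a set of these crossings controls a fixed neighbourhood of $v$ in $Z$. The preimage of that neighbourhood under $\phi$ is a neighbourhood of $\xi$. By (12), the same crossings control all of $\phi(\mathcal M)$.

Only finitely many cells and manifolds occur. Hence (C2) and (C3) hold with $\omega(t)=C_*t^\gamma$, where $C_*$ and $\gamma\in(0,1]$ do not depend on $N$ or on the large integer $K$. Fix such a $K$ with $K>1/\gamma$. Then (C4) holds for large $N$.

**Volume of the walls.** By Montel's theorem, $\mathcal B_0=\{q\in\mathcal B:\sup_R|q|\ge1/M\}$ is compact under locally uniform convergence. For each $(q,u)\in\mathcal B_0\times R$, some directional derivative of $q$, of order possibly zero, is non-zero at $u$. By compactness, there are $c>0$ and $r_0\ge1$ such that, for every $(q,u)$, some directional derivative of order at most $r_0$ has modulus at least $c$ on $B(u,c)$.

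If $|\psi^{(r)}|\ge c$ on an interval and $r\ge1$, then $\{|\psi|\le t\}$ has length at most $C_r(t/c)^{1/r}$ (Carbery et al., 1999). If $r=0$, this set is empty for $t<c$. Fubini's theorem and a finite cover of $R$ therefore give, for large $N$,

$$\operatorname{vol}\{u\in R:|q(u)|\le\epsilon_2\}\le C\epsilon_2^{1/r_0}\qquad\text{for all }q\in\mathcal P_0.$$

By Lemma 1, $\mathcal O(N^s)$ runs thus produce $E$ and $\hat G$ with

$$\sup_E|G-\hat G|+\operatorname{vol}(\mathcal U\setminus E)\le Ce^{-cN}.\tag{13}$$

**The weights.** For the SE kernel, (9) shows that $f\circ p$ is uniformly bounded on $O$ for $\|f\|_{\mathcal H_k}\le1$ and $p\in\mathcal P^d$. It is therefore within $Ce^{-cN}$ on $R$ of a polynomial of degree at most $N$ in each variable. On each of the at most $J$ pieces, take a Richter rule exact for these polynomials. This uses at most $J(N+1)^s$ nodes. By (13) and the positivity of the weights, the error is at most $Ce^{-cN}$.

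For a Matérn kernel, (13) and Lemma 3 with $n=N^s$ give error at most $C(e^{-cN}+N^{-s\tau/d})$. In both cases, taking $N=\lfloor cm^{1/s}\rfloor$ keeps the number of runs at most $m$ and proves the theorem. ∎

### A.6 Proof of Theorem 4

Let $\mathbf e$ be the first basis vector of $\mathbb R^d$, and let $G^0(u)=(u_1,\dots,u_{\min(s,d)},0,\dots,0)$.

**(a)** Let $\mathbb Q$ be the law generated by $G^0$, and run the estimator on $G^0$. Suppose $g$ vanishes at the inputs used, with $0\le g\le1$ and $|\partial_1g|\le1/2$. The estimator returns the same value for $G^0$ and for $G^1=G^0+g\mathbf e$.

The true value is zero for $G^0$. The test function $f=k(3\mathbf e,\cdot)$ has $\partial_1f\ge c$ on $[0,2]\times[0,1]^{d-1}$, so the true value for $G^1$ is at least $c\int g$. One of the two errors is at least half of this. The map $u\mapsto(u_1+g(u),u_2,\dots,u_s)$ is injective with Jacobian at least $1/2$. So the model has density at most $2$ when $d\le s$.

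For the first bound, divide the cube into at least $2m$ cubes of side $h\asymp m^{-1/s}$. Place a smooth bump of height $ch^l$ in each cube whose interior contains no input. Their sum $g$ has bounded derivatives up to order $l$, and $\int g\ge cm^{-l/s}$.

For the second bound, let $N=\lceil m^{1/s}\rceil$. Since $(N+1)^s>m$, some polynomial $\pi$ of degree at most $N$ in each variable vanishes at all the inputs and has unit $L^2$ norm. Its Legendre expansion gives $|\pi|\le C^N$ within complex distance $1$ of the cube. Take $g=\pi^2/(2C^{2N})$. Cauchy's estimate gives $|\partial_1g|\le1/2$, and $\int g=C^{-2N}/2$.

**(b)** For $G^0$, the model is uniform on $[0,1]^d$. Divide this cube into at least $2m$ cubes of side $t\asymp m^{-1/d}$. Let $f$ be a sum of smooth bumps of height $t^\tau$ in those cubes whose interiors contain no atom. Then $\|f\|_{H^j}\le C_jt^{\tau-j}$ for integers $j\ge0$, so $\|f\|_{H^\tau}\le C$ by interpolation. The weighted sum of $f$ is zero, while $\int f\,d\mathbb P_\theta\ge cm^{-\tau/d}$.

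**(c)** Take $G^t(u)=\mathbf 1\{u_1>t\}\mathbf e$ with $t\in[1/4,3/4]$, and let $\mathbb Q=\delta_0$. The true value is $(1-t)\kappa$, where $\kappa=\mathrm{MMD}_k(\delta_{\mathbf e},\delta_0)>0$.

Draw $t$ uniformly, and condition on the estimator's randomness. The first coordinates of the inputs cut $[1/4,3/4]$ into at most $m+1$ intervals, of lengths $\ell_j$. The estimate is constant as $t$ ranges over the interior of each. The mean absolute error is therefore at least

$$\sum_j2\ell_j\cdot\frac{\kappa\ell_j}4\ge\frac\kappa{8(m+1)}.$$

Some fixed $t$ has at least this expected error. ∎

### A.7 Sufficient conditions for A2

**Hyperplanes.** Let the cells be the components of a box $\mathcal U$ after finitely many distinct hyperplanes are removed. Let $T$ be the set of points that lie on two or more of them.

Each $\overline{\Omega_i}$ is a polyhedron, so it is the sum of a bounded polytope and its recession cone. Fix a ball $B(v_0,r_0)\subseteq\Omega_i$. If $u=u_0+w$ in this decomposition, then $B(v_0+w,r_0)$ lies in $\Omega_i$ at bounded distance from $u$. Contracting this ball towards $u$ gives (a), by convexity. Contraction alone proves (a) for a bounded convex $\mathcal U$ with $J=1$.

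For (b), apply the same argument to the polyhedron $\overline{\Omega_i}\cap\overline{\Omega_j}$. Start from a ball in $\mathcal U$ that is centred on this face and cut by it into one half-ball in each cell. Translation along the recession cone of the face and contraction towards a point of the face both preserve this property.

**Transversal surfaces.** Let $\mathcal U$ be a bounded box, and let the cells be the sets of constant non-zero signs of finitely many $C^l$ functions, with $l\ge2$. Suppose that, at each point of $\overline{\mathcal U}$, the gradients of the functions that vanish there and the normals of the faces through that point are linearly independent.

The inverse function theorem then gives local coordinates in which the surfaces and the faces are coordinate hyperplanes. Finitely many such charts cover $\overline{\mathcal U}$, and they can be taken bi-Lipschitz. Conditions (a) and (b) therefore follow from the hyperplane case for small $r$, and for all $r\le1$ after increasing $M$.
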